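# Class constrained bin covering with arbitrary sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In class constrained bin covering, every item has a size and a color, and a bin is covered if it receives total size at least 1 and at least $k$ distinct colors. Epstein, Imreh and Levin solved the offline problem for equal sizes and left arbitrary sizes open. For arbitrary sizes and any number of colors, we give deterministic polynomial time algorithms that cover $\mathrm{OPT}-O(k^8\log(2k)\log^3\mathrm{OPT})$ bins and, uniformly in $k$, $\mathrm{OPT}-O(\mathrm{OPT}^{25/26})$ bins. The second bound gives an AFPTAS.

Both results come from a rounding theorem for a general side constraint: each bin must contain a member of a given family of sets of at most $k$ items. The rounding loss is polylogarithmic in the number of bins, and polynomial in $k$ and in the semi-ladder index of the family. In particular, the additive error is $O(\log^3\mathrm{OPT})$ when every bin must span each of a fixed number of arbitrary matroids of fixed rank. For oracle matroids of unbounded rank, we show that no deterministic polynomial time algorithm has a comparable guarantee.

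## 1 Introduction

Suppose that an energy broker holds a stock of indivisible supply contracts. Each contract delivers some amount of power from one plant. A customer is served if the contracts assigned to it add up to its demand and come from at least $k$ different plants. A cautious customer may also ask for several regions and several kinds of fuel. All customers have the same requirements, and the broker wants to serve as many as possible.

In the *class constrained bin covering problem* (CCBC), the input is a list of items $I=\{1,\dots,n\}$ and an integer $k\ge1$. Item $i$ has a rational size $s_i\ge0$ and a color $c_i$. A set of items *covers* a bin if its total size is at least 1 and it has at least $k$ distinct colors. We seek a maximum number of disjoint sets that cover bins.

We work in a more general model. Let $\mathcal H$ be a family of nonempty sets of at most $k$ items, called *cores*, given by a membership oracle. In *$\mathcal H$-constrained bin covering*, a set covers a bin if its total size is at least 1 and it contains a core. In CCBC the cores are the sets of $k$ items with distinct colors.

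Some assumption on $\mathcal H$ is needed, since the model includes hypergraph matching. Say that a set $X$ *accepts* an item $i$ if $i\notin X$ and $X+i\in\mathcal H$. A *semi-ladder* is a sequence $(X_1,i_1),\dots,(X_t,i_t)$ in which each $X_a$ accepts $i_a$ and accepts none of $i_1,\dots,i_{a-1}$. The *index* of $\mathcal H$ is the maximum length of a semi-ladder, and $d\ge1$ denotes a given upper bound on it. For CCBC we can take $d=k$, however many colors there are. We put
$$\Lambda=(kd)^4\log(2kd).$$

We write OPT for the optimal number of bins. An algorithm has *additive error* $E$ if its number of bins differs from OPT by at most $E$. Inside asymptotic notation, $\log z$ means $\log_2(2+z)$. All our algorithms are offline and deterministic.

**Related work.** Epstein, Imreh and Levin [7] introduced CCBC for items of equal size. They gave an exact offline algorithm, studied the online problem, and proposed arbitrary sizes for further research. Fischer and Röglin [11] analyzed online class constrained problems on random inputs. We are not aware of an earlier approximation scheme for CCBC with arbitrary sizes.

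The case $k=1$ is classical bin covering [1]. It has an APTAS by Csirik, Johnson and Kenyon [2], and an AFPTAS by Jansen and Solis-Oba [15]. If all colors are distinct, CCBC is cardinality constrained bin covering, which also has an AFPTAS [8].

For bin packing, Karmarkar and Karp [17] iterated the linear grouping of Fernandez de la Vega and Lueker [10] and obtained additive error $O(\log^2\mathrm{OPT})$. Hoberg and Rothvoss [13] improved this to $O(\log\mathrm{OPT})$. Constant additive error is NP-hard, even with a bounded number of items per bin [19, 4]. For packing under a partition matroid, Doron-Arad, Kulik and Shachnai [5] obtained additive error $O(\mathrm{OPT}/(\ln\ln\mathrm{OPT})^{1/17})$. As in their work, we group items by their load in a fractional solution.

We take the notion of a semi-ladder from Fabiański, Pilipczuk, Siebertz and Toruńczyk [9], who used it in parameterized graph algorithms. Our proofs also use recursive splitting along sparse cuts [16], and a bound for $\ell_1$ subspaces that is familiar from coreset constructions [3].

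**Paper outline.** Section 2 proves the rounding theorem. The method of Karmarkar and Karp relies on items of equal rounded size being interchangeable, and a side constraint destroys this property. Our substitute is Lemma 4. It shows that when there are many more bins than rounded sizes, some bin of a fractional solution can be made integral at no loss.

Section 3 contains the main result: a fractional covering of $m$ bins can be rounded in polynomial time to $m-O(\Lambda\log^3m)$ covered bins. This gives additive error $O(k^8\log(2k)\log^3\mathrm{OPT})$ for CCBC, and $O(\log^3\mathrm{OPT})$ for every $\mathcal H$ when $k$ and $d$ are fixed. For fixed $k$ and $d$ we also obtain error $O(\log\mathrm{OPT})$ for a packing version with at most $k$ items per bin.

Section 4 gives error $O(\mathrm{OPT}^{25/26})$ for CCBC with no restriction on $k$. Section 5 gives two lower bounds, and Section 6 lists what remains open.

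## 2 The rounding theorem

We begin by bounding the index of the families that interest us. Note that the items of a semi-ladder are distinct.

**Lemma 1** *The bases of a matroid of rank $k$ have index at most $k$. In particular, this holds for the cores of CCBC. Given $\ell$ matroids on $I$, each of the following families has index bounded by a function of $k$ and $\ell$:*

1. *the nonempty sets of at most $k$ items that span all the matroids;*
2. *the nonempty sets of at most $k$ items that are independent in all the matroids.*

**Proof** For bases, the closure of $X_a$ contains $i_1,\dots,i_{a-1}$ but not $i_a$. Hence the items of a semi-ladder are independent. The cores of CCBC, if there are any, are the bases of a truncated partition matroid.

For the other two families, consider a pair $b<a$. Either $i_b\in X_a$, or in some matroid the closure of $X_a$ contains $i_b$ but not $i_a$. Label the pair by one of these $\ell+1$ reasons. Suppose that all pairs among $a_1<\dots<a_t$ have the same label. For the first reason we get $t-1\le|X_{a_t}|\le k-1$. For a matroid, the items $i_{a_2},\dots,i_{a_{t-1}}$ are independent and lie in the closure of $X_{a_t}$, so $t\le k+1$. Ramsey's theorem now bounds the length of the semi-ladder. □

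The rest of this section uses the following setting. The items have rational *values* $v_1\ge\dots\ge v_n$, of any sign. There is an explicit list of *fillers*, which stand for the part of a bin outside its core. Each filler $F$ has an integer $k_F$ and a rational threshold $\beta_F$.

A *pattern* is a pair $P=(A_P,F_P)$ of a core and a filler with $|A_P|=k_{F_P}$. It is *valid* if $v(A_P)\ge\beta_{F_P}$. A *fractional solution* $\mu$ is an explicit list of patterns with positive rational weights $\mu_P$, such that every *load*
$$x_i=\sum_{P:\,i\in A_P}\mu_P$$
is at most 1. Its *mass* is $\sum_P\mu_P$. It is valid if all its patterns are valid. For a function $\phi$ on patterns or on fillers, $\mu(\phi)$ denotes its weighted sum over the patterns of $\mu$.

### 2.1 Linear grouping

Linear grouping replaces every item by an item of the preceding group. Here the preceding group may have no acceptable item, so we allow a replacement from any earlier group.

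**Lemma 2** *Let $\mu$ be a valid fractional solution. Partition $I$ into intervals, called groups, each of total load at most $g$. Let $\tilde v_i$ be the smallest value in the group of $i$. In polynomial time we can find a fractional solution that is valid for $\tilde v$ and whose mass is smaller by at most $kdg$. Neither the load of any item nor the total weight of any filler increases.*

**Proof** Number the positions in each core arbitrarily, and treat positions $j=1,\dots,k$ in turn. For a current pattern $P$ that has a position $j$, let $i(P)$ be the item there. Let $z_i$ be the total weight of the patterns with $i(P)=i$.

Form a transportation problem in which $P$ demands $\mu_P$ and item $i$ supplies $z_i$. Pattern $P$ is adjacent to item $f$ if $A_P-i(P)$ accepts $f$ and the group of $f$ precedes the group of $i(P)$.

Let $S$ be a set of patterns with neighborhood $N(S)$, and let $S'=\{P\in S:i(P)\notin N(S)\}$. The demand of $S\setminus S'$ is at most $z(N(S))$. For each group that contains some $i(P)$ with $P\in S'$, choose one such $P$. In the order of the groups, the pairs $(A_P-i(P),i(P))$ form a semi-ladder. So at most $d$ groups occur, and the demand of $S'$ is at most $dg$.

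By the max-flow min-cut theorem, all but $dg$ of the demand can be met. Discard the unmet part, and replace the items in position $j$ according to the flow. No load in any position increases. If the flow is a basic solution, the number of patterns grows by at most $n$.

At the end, each original item $i$ of a surviving pattern has been replaced by an item $f$ with $\tilde v_f\ge v_i$. Thus the surviving patterns are valid for $\tilde v$. □

### 2.2 Fixing one bin

Fix a fractional solution $\mu$. Let $\pi(i,f)$ be the total weight of the patterns $P$ such that $i\in A_P$ and $A_P-i$ accepts $f$. Call a set $C$ of items *well connected* if, for every $L\subseteq C$,
$$\sum_{i\in C\setminus L}\ \sum_{f\in L}\pi(i,f)\,x_f\ \ge\ \frac{x(L)\,x(C\setminus L)}{2d}.\tag{1}$$

**Lemma 3** *Every set $W$ with $x(W)>0$ has a well connected subset $C$ with $x(C)\ge x(W)/(2d)$.*

**Proof** Start with the ordered partition whose only part is $W$. While some part $C$ violates (1) for some $L$, replace it by $L$ followed by $C\setminus L$. This ends with well connected parts $C_1,C_2,\dots$. Two items are separated at most once, so
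$$\sum_{a>b}\ \sum_{i\in C_a,\,f\in C_b}\pi(i,f)x_f\le\frac1{2d}\sum_{a>b}x(C_a)x(C_b)\le\frac{x(W)^2}{4d}.\tag{2}$$

Consider the pairs $(P,i)$ with $P$ a pattern of $\mu$ and $i\in A_P\cap W$. Give $(P,i)$ probability $\mu_P/x(W)$. Join two such pairs if their items lie in the same part. Also join $(P,i)$ and $(P',f)$ if $f$ lies in an earlier part than $i$ and $A_P-i$ accepts $f$. An independent set of this graph gives a semi-ladder, so it has at most $d$ vertices.

The Motzkin–Straus theorem [18] states that in a graph with independence number at most $d$, two independent samples from any distribution on the vertices are equal or adjacent with probability at least $1/d$. By (2), edges of the second kind contribute at most $1/(2d)$. Hence $\sum_a(x(C_a)/x(W))^2\ge1/(2d)$, and the part of largest load is as required. □

Given a partition of $I$ into groups, call two patterns *similar* if they have the same filler and their cores have the same number of items in each group.

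**Lemma 4** *There is an integer $\Gamma=O(k^2d^3\log(2kd))$ with the following property. Suppose that there are $U$ groups. Let $\phi_1,\dots,\phi_u$ be nonnegative, polynomial time computable functions that agree on similar patterns. Let $\mu$ be a fractional solution of mass $m\ge\Gamma(U+u)$. Then there are a pattern $Q$ of $\mu$ and a fractional solution $\mu'$ of mass $m-1$ such that:*

1. *every pattern of $\mu'$ is similar to a pattern of $\mu$, and its core is disjoint from $A_Q$;*
2. *$\phi_j(Q)+\mu'(\phi_j)\le\mu(\phi_j)$ for every $j$.*

*With mass $m-1-1/n$ in place of $m-1$, such $Q$ and $\mu'$ can be found in polynomial time.*

**Proof** We choose $Q$, prove by duality that $\mu'$ exists, and then describe the algorithm.

*Clusters.* In each group $W$, the items of load less than $1/2$ form one *light cluster*. Partition the other items of $W$ into well connected *clusters* by applying Lemma 3 repeatedly. A nonempty remainder has load at least $1/2$. Therefore $W$ has at most $2+2d\ln(1+2x(W))$ clusters in total.

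Let $r$ be the total number of clusters plus $u+1$, and let $N=U+u$. Since $x(I)\le km$, concavity gives
$$r\le3N+2dN\ln(1+2km/N).$$
The function $(3+2d\ln(1+2kz))/z$ is decreasing, and $m/N\ge\Gamma$. So if $\Gamma$ is a large enough constant multiple of $k^2d^3\log(2kd)$, then
$$r\le\frac{m}{20k^2d^2}.\tag{3}$$

*The choice of $Q$.* Let $\rho=9k^2d$. Call an item $i$ of a cluster $C$ *fragile* if some set $X$ accepts $i$, while the items of $C$ that $X$ accepts have total load less than $\rho$.

Within one cluster, repeatedly choose a fragile item that no previously chosen set accepts, together with such a set $X$. In reverse order these choices form a semi-ladder, so there are at most $d$ of them. The fragile items of a cluster therefore have load at most $d\rho$. By (3), the patterns without fragile items have mass at least $m-rd\rho>m/2$.

Let $\mathcal L$ be the space of functions on the patterns of $\mu$ spanned by the constant 1, the functions $\phi_j$, and the functions $P\mapsto|A_P\cap C|$ for the clusters $C$. Its dimension is at most $r$. Give it the norm $\|\psi\|=\mu(|\psi|)$. By Auerbach's lemma, it has a basis of unit vectors $\psi_a$ in which every coordinate of every $\psi$ has absolute value at most $\|\psi\|$.

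Since $\mu(\sum_a|\psi_a|)\le r$, some pattern $Q$ without fragile items has $\sum_a|\psi_a(Q)|\le2r/m$. For this $Q$,
$$|\psi(Q)|\le\frac{\|\psi\|}{10k^2d^2}\qquad\text{for all }\psi\in\mathcal L.\tag{4}$$

*The dual program.* Consider the linear program that maximizes the mass of a fractional solution satisfying conditions 1 and 2. Its dual has variables $y_i\ge0$ for $i\notin A_Q$, which we call prices, and $\lambda_j\ge0$. It requires
$$\operatorname{sl}(P):=y(A_P)+\sum_j\lambda_j\phi_j(P)-1\ \ge\ 0$$
for every pattern $P$ allowed by condition 1, and it minimizes
$$Z=y(I\setminus A_Q)+\sum_j\lambda_j\bigl(\mu(\phi_j)-\phi_j(Q)\bigr).$$
The dual is feasible because cores are nonempty. It suffices to show that every dual solution has $Z\ge m-1$, since a primal solution can be scaled down.

We first extend the prices to $A_Q$. Let $i\in A_Q$ lie in cluster $C$. As $i$ is not fragile, $x(C\setminus A_Q)\ge\rho-k$. Define $y_i$ to be the largest $\eta$ such that
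$$x(\{f\in C\setminus A_Q:y_f\ge\eta\})\ge\rho-k.\tag{5}$$
Any set that accepts $i$ accepts load at least $\rho-k$ in $C\setminus A_Q$. So it accepts some $f\in C\setminus A_Q$ with $y_f\le y_i$.

Consequently, in any pattern we can replace the items of $A_Q$ one at a time, within their groups, without raising the price. It follows that $\operatorname{sl}(P)\ge0$ for every $P$ similar to a pattern of $\mu$, even if $A_P$ meets $A_Q$.

Define
$$\Sigma=\mu(\operatorname{sl})+\sum_{i\in I}(1-x_i)y_i=y(I)+\sum_j\lambda_j\mu(\phi_j)-m.$$
Then $Z=m-1+\Sigma-\operatorname{sl}(Q)$. It remains to prove that $\operatorname{sl}(Q)\le\Sigma$.

*Prices are nearly constant on clusters.* If $i$ lies in a light cluster, let $\bar y_i=0$. Otherwise let $\bar y_i$ be the average price in its cluster, weighted by load. Put $\Delta=\sum_ix_i|y_i-\bar y_i|$.

The light clusters contribute at most $\sum_i(1-x_i)y_i$ to $\Delta$. For any other cluster $C$,
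$$
\begin{aligned}
\sum_{i\in C}x_i|y_i-\bar y_i|
&\le\frac2{x(C)}\sum_{i,f\in C}x_ix_f(y_i-y_f)^+\\
&\le\frac{4d}{x(C)}\sum_{i,f\in C}\pi(i,f)x_f(y_i-y_f)^+\\
&\le4d\sum_{i\in C}\ \sum_{P:\,i\in A_P}\mu_P\operatorname{sl}(P).
\end{aligned}
$$
The first inequality uses convexity and the fact that the positive and negative deviations from the mean have equal totals. The second is (1) for $L=\{f\in C:y_f\le\eta\}$, integrated over $\eta$. For the third, suppose that $A_P-i$ accepts $f$. Then $(A_P-i+f,F_P)$ has nonnegative slack, so $(y_i-y_f)^+\le\operatorname{sl}(P)$.

Summing over the clusters gives $\Delta\le4kd\,\Sigma$.

*The slack of $Q$.* The function $\psi(P)=\bar y(A_P)+\sum_j\lambda_j\phi_j(P)-1$ belongs to $\mathcal L$, and $\|\psi\|\le\Sigma+\Delta\le5kd\,\Sigma$. By (4), $\psi(Q)\le\Sigma/2$. By (5), every $i\in A_Q$ satisfies $y_i-\bar y_i\le\Delta/(\rho-k)$. Since $\rho-k\ge8k^2d$,
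$$\operatorname{sl}(Q)\le\psi(Q)+\frac{k\Delta}{\rho-k}\le\frac\Sigma2+\frac\Sigma2=\Sigma.$$
This proves that $\mu'$ exists.

*The algorithm.* The clusters are never computed. Let $\mathcal N$ consist of the patterns of $\mu$ and all patterns obtained from them by exchanging one item within its group. This set has polynomial size, and the last two steps used $\operatorname{sl}(P)\ge0$ only for $P\in\mathcal N$.

Try every pattern of $\mu$ as $Q$. Run the ellipsoid method on the dual constraints together with $Z\le m-1-1/n$, using the following separation routine. First check this inequality and nonnegativity. Then take each $P\in\mathcal N$, and replace its items from $A_Q$ one at a time by the cheapest accepted item of the same group outside $A_Q$. If this succeeds, test the constraint of the resulting pattern. If the routine finds no violated constraint at all, abandon $Q$.

For the $Q$ chosen above, the replacements succeed and do not raise the extended price. If no tested constraint were violated, we would have $\operatorname{sl}\ge0$ on $\mathcal N$, and hence $Z\ge m-1$. So this $Q$ is never abandoned.

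For any $Q$ that is not abandoned, the ellipsoid method [12] ends with polynomially many constraints that have no common solution. By duality, the primal program restricted to the corresponding patterns has a solution of mass $m-1-1/n$. We return a basic solution of exactly this mass. □

**Remark 1** Take one group, one filler for each cardinality, and no functions $\phi_j$. Repeated use of Lemma 4 then shows that the matching number and the fractional matching number of $\mathcal H$ differ by $O(k^2d^3\log(2kd))$, independently of $n$.

### 2.3 Algorithm Group&Fix (GnF)

The applications also need control over the fillers that are used. A *chain* is an explicitly given sequence $f_1\le f_2\le\cdots$ of functions from fillers to rationals in $[0,1]$. The algorithm receives a valid fractional solution $\mu$ and $T\ge1$ chains. We write $[p]=\{1,\dots,p\}$.

**Algorithm GnF.** Let $g=(8k+4T)\Gamma$. While the current mass $m'$ exceeds $g$, perform the following phase.

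1. Cut $I$ into intervals of load at most $g+1$, all but the last of load at least $g$. These are the groups. For each $p$ that ends a group, select the function $P\mapsto|A_P\cap[p]|$.
2. For each chain and each integer $a\ge0$, select the last function $f$ of the chain with $ag\le\mu(f)<(a+1)g$, if there is one.
3. Apply Lemma 2.
4. While the mass is at least $m'/2$, apply Lemma 4 with the selected functions. Output $Q$, replace $\mu$ by $\mu'$, and delete from $\mathcal H$ all cores that meet $A_Q$.

**Theorem 1** *Given a valid fractional solution $\mu$ of mass $m$ with loads $x$, and $T\ge1$ chains, GnF runs in polynomial time. For an explicit $D=O(\Lambda T\log m)$, it outputs between $m-D$ and $m$ valid patterns with pairwise disjoint cores, such that:*

1. *for every $p$, the cores contain at most $x([p])+D$ items of $[p]$;*
2. *every function $f$ of a chain sums to at most $\mu(f)+D$ over the output, and to at most $\mu(f)$ if $f$ is last in its chain.*

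**Proof** A phase has $U\le2km'/g$ groups and $u\le U+2Tm'/g$ selected functions. Thus $\Gamma(U+u)\le m'/2$. Deleting all cores that meet a given set does not increase the index. So Lemma 4 applies throughout Step 4. All patterns that arise there are similar to patterns that are valid for $\tilde v$. They are therefore valid for $\tilde v$, and hence for $v$.

For a function $\phi$, consider its sum over the output so far plus its current value $\mu(\phi)$. If $\phi$ is selected, this quantity does not increase during the phase. Every prefix count and every chain function is bounded pointwise by a selected function whose value at the start of the phase is larger by at most $g+1$. So for these functions the quantity grows by at most $g+1$ per phase. The last function of a chain is always selected.

There are at most $\lceil\log_2(2+m)\rceil$ phases, and each loses mass at most $kd(g+1)$ in Step 3. At most $n$ patterns are output, so the terms $1/n$ add up to at most 1. Mass at most $g$ remains at the end. We may therefore take
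$$D=kd(g+1)\lceil\log_2(2+m)\rceil+g+1=O(\Lambda T\log m).$$

Each new solution has polynomially many patterns. Each basic solution multiplies the common denominator of the weights by an integer whose length is polynomial in the input. So all numbers keep polynomial length. □

## 3 Polylogarithmic additive error

We return to $\mathcal H$-constrained bin covering, and assume that $s_1\ge\dots\ge s_n$. A *configuration* is a pair $(A,F)$, where $A$ is a core, $F$ is a multiset of items, and $s(A)+s(F)\ge1$. Its *occurrences* are the members of $A$ and of $F$, counted with multiplicity and listed by increasing item number.

A *fractional covering* gives weights to configurations so that the occurrences of each item have total weight at most 1. There is one of mass OPT.

**Theorem 2** *Let $\mathcal H$ have cores of at most $k$ items and index at most $d$. Given a fractional covering of mass $m$, we can cover $m-O(\Lambda\log^3m)$ bins in polynomial time.*

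**Proof** We may assume that $m\ge\max\{k,2\}$, since otherwise the claim is trivial. Let
$$n_0=\min\{n,\lceil(k+1)m^2\rceil\},\qquad J=\lfloor\log_2n_0\rfloor,\qquad T=J+2=O(\log m).$$
Let $D=O(\Lambda\log^2m)$ be the bound of Theorem 1 for $m$ and $T$. It is also valid for smaller masses. Call the items after $n_0$ *tiny*. For a configuration $P$, let $P[p]$ be its number of occurrences in $[p]$, and define $F[p]$ likewise.

*Creating a reserve.* Scale all weights by $1-1/m$. Discard the configurations with $P[n_0]>n_0$, whose mass is at most 1. Then, for $j=0,\dots,J$, remove mass $6D$ of the configurations whose $2^j$-th occurrence is earliest. Configurations with fewer than $2^j$ occurrences come last in this order. The total loss is $O(DJ+D)=O(\Lambda\log^3m)$. If the mass runs out, the theorem holds trivially. Otherwise let $\mu$ be what remains.

For $p\le n_0$, let $a(p)$ be the maximum of $P[p]$ over the configurations of $\mu$. Suppose that $2^j\le a(p)<2^{j+1}$. Then every configuration removed in round $j$ has at least $2^j$ occurrences in $[p]$. Hence
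$$\sum_P\mu_P\,P[p]\le(1-1/m)\,p-3D\,a(p).\tag{6}$$

*Rounding.* Apply Theorem 1 with $v=s$. Each configuration $(A,F)$ of $\mu$ supplies its own filler $F$, with $k_F=|A|$ and $\beta_F=1-s(F)$. For each $j=0,\dots,J$, use the chain
$$F\mapsto\min\{1,F[p]/2^{j+1}\},\qquad p=1,\dots,n_0.$$
The last chain has one function: the total size of the tiny occurrences in $F$, scaled into $[0,1]$.

We lose at most $D$ further mass and obtain at most $m$ configurations with disjoint cores. Put each core in its own bin. It remains to replace the fillers by actual items.

*Occurrences that are not tiny.* Let $p\le n_0$. If $2^j\le a(p)<2^{j+1}$, the number of output occurrences in $[p]$ exceeds the left side of (6) by at most $D+2^{j+1}D\le3D\,a(p)$. So this number is at most $(1-1/m)p$. If $a(p)=0$, only the cores have occurrences in $[p]$, and there are at most $\min\{p,km\}$ of them.

In both cases there are at most $p$ occurrences in $[p]$. Going through the items in order, we can therefore serve each filler occurrence of an item $i\le n_0$ by a separate item of $[i]$ that is in no core. Its size is at least $s_i$. If $n_0<n$, the bounds for $p=n_0$ also show that at least $(k+1)m$ items of $[n_0]$ stay unused.

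*Tiny occurrences.* Suppose that $n_0<n$, and let $\theta=s_{n_0}$. Each bin still needs the total size of the tiny occurrences in its filler. By the last chain, these needs add up to at most the total size of the tiny items. The cores have taken tiny items of total size at most $km\theta$.

Form a pool from all unused items, counting those of $[n_0]$ as having size $\theta$. Every item in the pool now has size at most $\theta$, and the pool exceeds the total need by at least $m\theta$. Fill the bins greedily, one after another. Each takes at most $\theta$ more than it needs, so all of them are covered. □

To use Theorem 2 we need a good fractional covering. Separation for the dual of the covering program asks for a cheapest configuration under nonnegative item prices. We may restrict $F$ to be a set, which is allowed to meet $A$. An FPTAS for this separation problem gives an FPTAS for the program by the ellipsoid method [17, 14]. Since $\mathrm{OPT}\le n$, this yields mass at least $\mathrm{OPT}-1$. By scaling down and trying every possible value of OPT, we may assume that the mass is exactly $\mathrm{OPT}-1$.

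For fixed $k$, we enumerate the cores and solve a minimum knapsack problem for each. For CCBC with arbitrary $k$, we guess the largest price used and round the prices as in the knapsack FPTAS. A dynamic program then goes through the items color by color, taking at most one item of each color into $A$. It stores the largest total size for each value of $|A|$ and each rounded price. This proves the following theorem.

**Theorem 3** *CCBC with arbitrary sizes has an algorithm with additive error $O(k^8\log(2k)\log^3\mathrm{OPT})$, whose running time is polynomial even when $k$ is part of the input. For fixed $k$ and $d$, $\mathcal H$-constrained bin covering has a polynomial time algorithm with additive error $O(\log^3\mathrm{OPT})$.*

By Lemma 1, the second statement applies when every bin must span each of a fixed number of matroids of fixed positive rank. Here $k$ is the sum of the ranks. This includes the broker who must diversify over plants, regions and fuels at once.

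The same rounding applies to packing.

**Theorem 4** *Fix $k$ and $d$. Suppose that all sizes are at most 1, and that $\mathcal H$ contains all singletons and is closed under taking nonempty subsets. The problem of partitioning $I$ into a minimum number of cores, each of total size at most 1, has a polynomial time algorithm with additive error $O(\log\mathrm{OPT})$.*

**Proof** The natural linear program has $O(n^k)$ variables. It gives a fractional partition with all loads equal to 1 and mass $m\le\mathrm{OPT}$. Apply Theorem 1 with $v=-s$, after reordering the items. Use fillers $j=1,\dots,k$, where filler $j$ has cardinality $j$ and threshold $-1$. Use one chain, consisting of the function $1-j/k$.

We get $m'\in[m-D,m]$ disjoint cores of total size at most 1 each, with $\sum(k-|A|)\le km-n$. They contain at least $n-k(m-m')\ge n-kD$ items. Put each remaining item in its own bin. □

## 4 An approximation scheme for all values of $k$

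Theorem 3 says nothing when $k$ is large compared with OPT. For CCBC we handle this case by collecting most of the required colors into bundles. This leaves an $\mathcal H$-constrained instance with small cores and small index.

Start with a fractional covering of mass $m=\mathrm{OPT}-1$. We may assume that $m$ exceeds a large absolute constant. Let
$$t=\lfloor m^{1/26}\rfloor,\qquad\varepsilon=1/t,\qquad h=8t^3,\qquad b=\lfloor m/t^4\rfloor.$$

**Large and small items.** The *key* of a configuration is the item number of its $4t$-th occurrence, or $n+1$ if there is none. Remove mass $\varepsilon m$ with the smallest keys, and let $p$ be the smallest remaining key. The items before $p$ are *large* and the others are *small*. Every remaining core has fewer than $4t$ large items. Let $\theta=s_p$, or $\theta=0$ if $p=n+1$.

If $p\le n$, the removed configurations contain large occurrences of total weight at least $4m-1\ge3m$. Use them to add three large occurrences to the multiset $F$ of every remaining configuration, splitting weights as needed. In either case, every configuration now has total size at least $1+3\theta$.

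**Hard and soft colors.** Let $x_i$ be the current weight of the cores containing $i$. Let $a_c$ and $a'_c$ be the sums of $x_i$ over the large and the small items of color $c$, respectively. Color $c$ is *soft* if $a_c\le\varepsilon a'_c$, and *hard* otherwise.

The sum of $x_i$ over the items of hard colors is at most $(1+t)\cdot4tm\le8t^2m$. The *level* of a configuration is the number of hard colors in its core. Discard the configurations of level above $h$, whose mass is at most $\varepsilon m$. Let $\mu$ be what remains.

Call the small items of soft colors *grains*. The *volume* of a configuration is the total size of its grain occurrences. Within each level, sort the configurations by non-increasing volume and cut them into *batches* of mass $(1+\varepsilon)b$. Discard the last batch if it is incomplete. There are $R\le m/b\le2t^4$ batches. Let $j_B$ be the level of batch $B$, and let $\sigma_B$ be the smallest volume in it.

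**Lemma 5** *In polynomial time we can form pairwise disjoint sets of grains, called bundles, at least $(1-\varepsilon)b$ for each batch. Every bundle of batch $B$ has at least $k-j_B$ colors and total size at least $\sigma_B-3\theta$. (A bundle may be empty.)*

**Proof** Consider the following system in nonnegative variables $z_{iB}$ and $z'_{iB}$, where $i$ ranges over the grains:
$$\sum_B(z_{iB}+z'_{iB})\le1\quad\forall i,\qquad\qquad\sum_{i:\,c_i=c}z_{iB}\le b\quad\forall c,B,\tag{7}$$
$$\sum_iz_{iB}=(k-j_B)\,b\quad\forall B,\qquad\qquad\sum_is_i(z_{iB}+z'_{iB})\ge\sigma_B\,b\quad\forall B.\tag{8}$$

We first show that it is feasible. For a configuration $P=(A,F)$, start with the indicator vector of the grains in $A$. For each large item of $A$ with a soft color $c$, add the probability vector $(x_i/a'_c)$ on the grains of color $c$. Call the result $z^P$. It has total 1 on each soft color of $A$, and 0 on other colors. Let $z'^P$ count the grain occurrences in $F$.

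By the definition of a soft color, $\sum_P\mu_P(z^P_i+z'^P_i)\le1+\varepsilon$. Taking the weighted sums of these vectors over each batch, and dividing by $1+\varepsilon$, gives a solution of (7) and (8).

Now take a vertex of the system. Call a grain *fractional* if one of its variables is. The constraints (7) split by color, and for each color they define an integral bipartite $b$-matching polytope.

Suppose that color $c$ has $n_c>0$ fractional grains, and consider the smallest face of its polytope that contains our point. By integrality this face has dimension at least 1. It also has dimension at least $n_c-R$. Indeed, each fractional grain has a direction of movement that respects its own constraints, and the color has only $R$ other constraints.

There are $2R$ constraints in (8), so at a vertex these dimensions add up to at most $2R$. Hence the number of fractional grains is at most $2R+2R^2=O(t^8)$, which is at most $\varepsilon b$.

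Delete the fractional grains. Call the grains with $z_{iB}=1$ the *representatives* of $B$. Bring their number back to $(k-j_B)b$ by adding at most $\varepsilon b$ dummies, of size zero and of distinct new colors. List the representatives color by color and deal them cyclically to $b$ bundles, as in the algorithm of [7]. Each bundle gets $k-j_B$ representatives, and by (7) their colors are distinct. Distribute the grains with $z'_{iB}=1$ arbitrarily. The average size of a bundle is at least $\sigma_B-\theta$.

Next we balance the sizes. If $\theta=0$ there is nothing to do. Otherwise, suppose that two bundles of the batch differ by more than $2\theta$. Pair up their representatives so that equal colors are paired. Swapping any set of pairs keeps the colors of the representatives distinct in each bundle.

Interchange the two bundles gradually, swapping one pair or moving one other grain at a time. Each step changes the difference of the sizes by at most $2\theta$, and the difference eventually changes sign. Stop when its absolute value is at most $\theta$. The sum of the squared bundle sizes drops by more than $\theta^2$. It is at most $n^2\theta^2$, so this happens at most $n^2$ times.

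At the end every bundle has size at least $\sigma_B-3\theta$. Discard the at most $\varepsilon b$ bundles that contain a dummy. □

**The new instance.** Its items are the original items other than grains, and the bundles. Each bundle has the level of its batch. A core consists of one bundle, of some level $j$, and $j$ items of distinct hard colors. A covered bin of the new instance has $k-j$ soft colors and $j$ hard colors, so it is covered in the original instance.

**Claim 1** *The new cores have at most $h+1$ items and index at most $2h+1$.*

**Proof** The first statement is immediate. A set that accepts a bundle accepts all bundles of that level, so a semi-ladder has at most $h+1$ bundles among its items. A set that accepts an item of hard color accepts exactly the hard colors that it lacks, and it has at most $h-1$ hard colors. So the other items of a semi-ladder have distinct colors, and all but the last of these colors appear in the set paired with the last one. There are therefore at most $h$ such items. □

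We build a fractional covering of the new instance. Drop the first batch of every level. In each other configuration, delete the grains and move the large items of soft colors from $A$ to $F$. Then add to $A$ a bundle of the preceding batch of the same level, splitting the weight equally among these bundles.

The batches are sorted by volume, so the total size drops by at most $3\theta$ and remains at least 1. Each bundle is used with weight at most $(1+\varepsilon)/(1-\varepsilon)$. We divide all weights by this number.

The mass lost in all these steps is $O(\varepsilon m+hb)=O(m/t)$. By Claim 1 and Theorem 2, rounding loses a further
$$O(h^8\log h\,\log^3m)=O(t^{24}\log^4m)=O(m/t).$$
We have proved the following theorem.

**Theorem 5** *CCBC with arbitrary sizes, arbitrary $k$ and any number of colors has a polynomial time algorithm with additive error $O(\mathrm{OPT}^{25/26})$. In particular, for every $\delta\in(0,1)$ it covers at least $(1-\delta)\mathrm{OPT}-O(\delta^{-25})$ bins, so the problem has an AFPTAS.*

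## 5 Lower bounds

The loss in Theorem 2 must grow at least linearly with $d$, already for $k=2$. Take $3t$ items of size $1/2$, and let the cores be the edges of $t$ disjoint triangles. The index is at most $3t$ and $\mathrm{OPT}=t$, while there is a fractional covering of mass $3t/2$.

For a single matroid of any rank $k$, Theorem 2 bounds the gap between fractional and integral coverings by $O(k^8\log(2k)\log^3m)$. Nevertheless, the algorithms for CCBC with unbounded $k$ do not extend to general matroids. The construction adapts the paving matroids of Doron-Arad, Kulik and Shachnai [6].

**Theorem 6** *Let the cores be the bases of a matroid given by an independence oracle, whose rank $k$ is part of the input. For any constants $a\ge0$ and $\delta\in(0,1)$, no deterministic polynomial time algorithm has additive error $O(k^a\,\mathrm{OPT}^{1-\delta})$.*

**Proof** Let $k$ be even, $\alpha=k(2k+1)/2$ and $\eta=1/(4k^3)$. Let $M=k^c$, where $c$ is an integer larger than $(a+3)/\delta$. For each label $e\in[2k]$, take $M$ parallel items of size $1/k+\eta(e-\alpha/k)$. The total size is $2M$.

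Call a set of $k$ labels *exact* if its sum is $\alpha$. There are at least $\binom{k}{k/2}$ exact sets, and no two differ by a single exchange. So any family of exact sets is the family of non-bases of a sparse paving matroid of rank $k$ on the labels. We extend such a matroid to the items by making equal labels parallel.

Run the algorithm with all exact sets as non-bases. For large $k$, there is an exact set $S$ such that neither $S$ nor its complement is the label set of a query or of an output bin. The complement is also exact. Make both of them bases. The run of the algorithm does not change, and now $\mathrm{OPT}=2M$.

A covered output bin with exactly $k$ items has label sum at least $\alpha+1$, and so has size at least $1+\eta$. A bin with more items has size at least $(k+1)(1/k-1/(4k^2))\ge1+\eta$. The algorithm therefore covers at most $2M/(1+\eta)$ bins. Its error is at least $\eta M=M/(4k^3)$, which is not $O(k^aM^{1-\delta})$. □

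## 6 Concluding remarks

We have shown that offline CCBC with arbitrary sizes has asymptotic approximation ratio 1 for all $k$, and polylogarithmic additive error when $k$ is fixed or polylogarithmic in OPT. We have not obtained an error that is polylogarithmic and also independent of $k$. Whether this is possible is the main question that remains. By Theorem 6, such an algorithm would have to use more than oracle access to the matroid. We made no attempt to optimize the exponents.

Theorem 4 assumes a bounded number of items per bin. It would be interesting to find a condition like bounded index that gives polylogarithmic error for packing without this assumption.
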